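# A direct proof of the implicit multifunction theorem for Studniarski's derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Anh and Khanh on the $m$th-order Studniarski derivative of the solution map of an equation $M(p,x)=0$. The only tool is the mean-value inequality. Assuming that the partial derivative $M_p$ exists near the reference solution and is continuous at it, we obtain their inclusion in arbitrary normed spaces, without their dimension, calmness or compactness assumptions, and show that their sufficient condition for equality is also necessary. We also prove directly, under their assumptions, their estimate for solution maps to inclusions.

**Keywords:** Studniarski's derivatives, implicit multifunction theorems, solution maps, mean-value inequality

## 1. Introduction

Let $P,X,Z$ be normed spaces, $M:P\times X\to Z$, and $M(0,\overline{x})=0$. The classical implicit function theorem expresses the derivative of the solution map $S$ of $M(p,x)=0$ through that of the local inverse $H$ of $M(0,\cdot)$:

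$$DS(0)q=DH(0)[-M_p(0,\overline{x})q].$$

If $M$ is nonsmooth or degenerate in $x$, then $S$ and $H$ may be set-valued, and a generalized derivative is needed. At first order one can use the contingent derivative of Aubin (1981). Estimates of this derivative for solution maps are found, e.g., in King and Rockafellar (1992), Levy (1996), and Klatte and Kummer (2002). A derivative of order $m$ originates in Studniarski (1986); for its set-valued form, see Li et al. (2012) and Kruger et al. (2021).

In Anh and Khanh (2014), the above formula was extended to order $m$. Their main result, Theorem 4.3, states that

$$D^mS(0,\overline{x})(q)\subset D^mH(0,\overline{x})[-M_p(0,\overline{x})q],$$

with equality under a further condition, which is (3.4) below. It assumes that $M_p$ is continuous near $(0,\overline{x})$, that $\dim Z<+\infty$, and either that an auxiliary map $\hat M$ is calm or that another auxiliary map $C$ is compact, closed, and satisfies a derivative condition. The proof passes through two chain-rule lemmas. These extract a convergent subsequence of difference quotients of $\hat M$, by a separate argument for each alternative, and the limit is identified at the end. We know of no other proof of the higher-order theorem.

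In this paper we compute that limit first. The whole sequence of difference quotients converges, so nothing has to be extracted. The chain rule, the case distinctions and the assumptions supporting them all become unnecessary. The equality statement then follows from the fact that $C$ is nonempty only at solutions of the equation. The mean-value estimate itself is not new: it appears in Anh and Khanh (2014) and is the standard device at first order (see Klatte and Kummer, 2002). The point here is that it suffices for the entire theorem, at every order.

This proof is given in Theorem 3.1, and the later results are complements to it. Corollary 3.2 gives a condition for equality in terms of $M_p(0,\overline{x})$ when $Z$ is complete. Section 4 treats the sensitivity result, Theorem 4.2, of Anh and Khanh (2014) without their sum rules.

In what follows, $P,X,Y,Z$ are normed spaces and $m\ge1$. We write $B_Y$ for the closed unit ball of $Y$. For $F:X\to2^Y$, we put $F^{-1}(y):=\{x:y\in F(x)\}$, and $\mathrm{cl}\,F$ is the map whose graph is the closure of the graph of $F$. A single-valued map is regarded as a map with singleton values. By the mean-value inequality we mean the following: if a map $g$ between normed spaces is Fréchet differentiable at each point of a segment $[a,b]$, then

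$$\|g(b)-g(a)\|\le\|b-a\|\sup_{c\in[a,b]}\|g'(c)\|.$$

## 2. Studniarski's derivatives

We use the derivatives and notation of Anh and Khanh (2014).

DEFINITION 2.1 (i) For $F:X\to2^Y$ and $y_0\in F(x_0)$, the $m$th-order Studniarski derivative is

$$\begin{aligned}D^mF(x_0,y_0)(u):=\{v\in Y:\ &\exists t_n\to0^+,\ \exists(u_n,v_n)\to(u,v),\ \forall n,\\ &y_0+t_n^mv_n\in F(x_0+t_nu_n)\}.\end{aligned}$$

(ii) For $G:P\times X\to2^Z$, $z_0\in G(p_0,x_0)$, and $k\in\{1,m\}$, the $m$th-order pseudo-Studniarski derivative with respect to $k$ is

$$\begin{aligned}D_{ps}^{m(k)}G((p_0,x_0),z_0)(q,x):=\{v\in Z:\ &\exists t_n\to0^+,\ \exists(q_n,x_n,v_n)\to(q,x,v),\ \forall n,\\ &z_0+t_n^kv_n\in G(p_0+t_nq_n,x_0+t_n^mx_n)\}.\end{aligned}$$

We abbreviate $D_{ps}^{m(m)}$ to $D_{ps}^m$. For a map on $P\times X\times Z$, the last two variables together play the role of the second variable in (ii). In both definitions, "for all $n$" may be replaced by "for large $n$".

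## 3. Implicit multifunction theorems

Let $M:P\times X\to Z$ and $\overline{x}\in X$ satisfy

$$(*)\quad\begin{cases}M(0,\overline{x})=0;\\ \text{the partial Fréchet derivative }M_p\text{ exists on a neighborhood }U\times V\text{ of }(0,\overline{x});\\ M_p\text{ is continuous at }(0,\overline{x})\text{ in the operator norm.}\end{cases}$$

Put $A:=M_p(0,\overline{x})$ and

$$S(p):=\{x\in X:M(p,x)=0\},\qquad H(z):=\{x\in V:M(0,x)=z\},$$

$$\hat M(p,x):=M(0,x)-M(p,x),\qquad C(p,x):=\{\hat M(p,x)\}\cap H^{-1}(x).$$

These are the maps of Anh and Khanh (2014), who write $\hat M(p,x)$ as $-Ap-r(p,x)$ with $r(p,x)=M(p,x)-M(0,x)-Ap$. For $x\in V$ we have $H^{-1}(x)=\{M(0,x)\}$, and hence

$$C(p,x)=\begin{cases}\{\hat M(p,x)\},&\text{if }x\in V\text{ and }M(p,x)=0,\\ \emptyset,&\text{otherwise.}\end{cases}\tag{3.1}$$

Given $(q,x)\in P\times X$, we call a *$(q,x)$-sequence* any sequence

$$a_n=(t_nq_n,\ \overline{x}+t_n^mx_n),\qquad\text{where }t_n\to0^+\text{ and }(q_n,x_n)\to(q,x).\tag{3.2}$$

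Thus, $x\in D^mS(0,\overline{x})(q)$ means exactly that $M$ vanishes along some $(q,x)$-sequence.

THEOREM 3.1 *Assume $(*)$ and let $q\in P$. Then,*

$$D^mS(0,\overline{x})(q)\subset D^mH(0,\overline{x})(-Aq).\tag{3.3}$$

*Equality holds in (3.3) if and only if, for all $x\in X$,*

$$D_{ps}^{m(1)}\hat M((0,\overline{x}),0)(q,x)\cap(D^mH(0,\overline{x}))^{-1}(x)\subset D_{ps}^{m(1)}C((0,\overline{x}),0)(q,x).\tag{3.4}$$

*Proof.* For any sequence (3.2) and large $n$, the mean-value inequality applied to $p\mapsto M(p,\overline{x}+t_n^mx_n)-Ap$ on $[0,t_nq_n]$ gives

$$\|t_n^{-1}\hat M(a_n)+Aq_n\|\le\|q_n\|\sup_{0\le\theta\le1}\|M_p(\theta t_nq_n,\overline{x}+t_n^mx_n)-A\|\to0.$$

Hence, along every $(q,x)$-sequence,

$$v_n:=t_n^{-1}\hat M(a_n)\to-Aq.\tag{3.5}$$

In particular, $D_{ps}^{m(1)}\hat M((0,\overline{x}),0)(q,x)=\{-Aq\}$ for all $x$.

Let $x\in D^mS(0,\overline{x})(q)$, and take a $(q,x)$-sequence with $M(a_n)=0$. Then $M(0,\overline{x}+t_n^mx_n)=\hat M(a_n)=t_nv_n$, so $\overline{x}+t_n^mx_n\in H(t_nv_n)$ for large $n$. By (3.5), $x\in D^mH(0,\overline{x})(-Aq)$. This proves (3.3).

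Suppose (3.4) holds and $x\in D^mH(0,\overline{x})(-Aq)$. Then $-Aq$ belongs to the left side of (3.4), so the right side is nonempty. Therefore, $C(a_n)\ne\emptyset$ along some $(q,x)$-sequence. By (3.1), $M(a_n)=0$, i.e., $x\in D^mS(0,\overline{x})(q)$.

Conversely, suppose (3.3) is an equality and $v$ belongs to the left side of (3.4). Then $v=-Aq$ and $x\in D^mS(0,\overline{x})(q)$. Along a $(q,x)$-sequence with $M(a_n)=0$, (3.1) gives $t_nv_n\in C(a_n)$ for large $n$. By (3.5), $v$ belongs to the right side of (3.4). ■

Condition (3.4) is condition (4.7) of Anh and Khanh (2014), and their standing assumption implies $(*)$. So Theorem 3.1 contains both assertions of their Theorem 4.3, and the last paragraph of the proof is not needed for those assertions.

The next example shows that $(*)$ alone does not give equality.

EXAMPLE 3.1 (the inclusion may be strict) Let $P=X=Z=V=\mathbb{R}$, $\overline{x}=0$, and $M(p,x)=p^2$. Then $A=0$, $H(0)=\mathbb{R}$, and $S(p)=\emptyset$ for $p\ne0$. Hence, for every $m\ge1$,

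$$D^mS(0,0)(1)=\emptyset,\qquad D^mH(0,0)(0)=\mathbb{R}.$$

Since (3.4) is equivalent to the equality it is meant to ensure, a condition on the data is of interest. The following one is a form of the ample parameterization condition of Dontchev and Rockafellar (2001). The correction step in its proof is the classical one going back to Graves (1950).

COROLLARY 3.2 *Assume $(*)$. Let $Z$ be complete and let $A$ have a bounded linear right inverse $R$, as is the case if $\dim Z<+\infty$ and $A$ is onto. Then, (3.3) is an equality for all $q\in P$.*

*Proof.* Let $x\in D^mH(0,\overline{x})(-Aq)$. There are $t_n\to0^+$ and $x_n\to x$ such that $\xi_n:=\overline{x}+t_n^mx_n$ satisfies $t_n^{-1}M(0,\xi_n)\to-Aq$. Put

$$\rho_n:=\|M(t_nq,\xi_n)\|=\|M(0,\xi_n)-\hat M(t_nq,\xi_n)\|.$$

By (3.5), $\rho_n/t_n\to0$. The map $\Phi_n(z):=z-M(t_nq+Rz,\xi_n)$ has derivative $(A-M_p(t_nq+Rz,\xi_n))R$. For large $n$, this derivative has norm at most $1/2$ on $2\rho_nB_Z$. As $\|\Phi_n(0)\|=\rho_n$, the map $\Phi_n$ is then a contraction of this ball into itself, and so has a fixed point $z_n$ there. Setting $q_n:=q+t_n^{-1}Rz_n$, we get $q_n\to q$ and $M(t_nq_n,\xi_n)=0$. Thus, $x\in D^mS(0,\overline{x})(q)$. ■

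EXAMPLE 3.2 (an infinite dimensional $Z$) Let $P=X=Z=V$ be the space of continuous real functions on $[0,1]$ with the maximum norm. Let $\overline{x}=0$ and, with pointwise operations,

$$M(p,x)=x^{1/3}-p-p^2x.$$

Here $M_p(p,x)h=-(1+2px)h$, so $(*)$ holds and $A$ is minus the identity. Since $H(z)=\{z^3\}$, we have $D^3H(0,0)(v)=\{v^3\}$. Corollary 3.2 yields $D^3S(0,0)(q)=\{q^3\}$ for all $q\in P$.

## 4. Solution maps to inclusions

Now let $F,N:P\times X\to2^Z$ and

$$S(p):=\{x\in X:0\in F(p,x)+N(p,x)\},\qquad\hat S(p,x,z):=F(p,x)\cap(z-N(p,x)).$$

DEFINITION 4.1 Let $G:X\to2^Y$ and $y_0\in G(x_0)$.

(i) $G$ is compact at $x_0$ (Penot, 1983) if $(y_n)$ has a convergent subsequence whenever $x_n\to x_0$ and $y_n\in G(x_n)$.

(ii) $G$ is closed at $x_0$ if $(\mathrm{cl}\,G)(x_0)=G(x_0)$.

(iii) $G$ is locally Hölder calm of order $m$ at $(x_0,y_0)$ if there is $\lambda>0$ with $G(x)\subset y_0+\lambda\|x-x_0\|^mB_Y$ for all $x$ near $x_0$.

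The next statement gives Theorem 4.2 of Anh and Khanh (2014), in whose conclusion $y$ ranges over the possibly larger set $(\mathrm{cl}\,\hat S)(\overline{p},\overline{x},0)$. The calmness bound and the normalization used below are theirs. Applying them directly to a sequence of solutions avoids differentiating $F+N$.

THEOREM 4.1 *Let $\dim Z<+\infty$ and $\overline{x}\in S(\overline{p})$. Assume one of the following conditions:*

(i) *$\hat S$ is compact and closed at $(\overline{p},\overline{x},0)$, and $D_{ps}^m\hat S((\overline{p},\overline{x},0),y)(0,0,0)=\{0\}$ for each $y\in\hat S(\overline{p},\overline{x},0)$;*

(ii) *for some $y\in\hat S(\overline{p},\overline{x},0)$, $F$ is locally Hölder calm of order $m$ at $((\overline{p},\overline{x}),y)$, or $N$ is so at $((\overline{p},\overline{x}),-y)$.*

*Then, for every $q\in P$ and $x\in D^mS(\overline{p},\overline{x})(q)$, there is $y\in\hat S(\overline{p},\overline{x},0)$ such that*

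$$0\in D_{ps}^mF((\overline{p},\overline{x}),y)(q,x)+D_{ps}^mN((\overline{p},\overline{x}),-y)(q,x).\tag{4.1}$$

*Proof.* There are $t_n\to0^+$, $(q_n,x_n)\to(q,x)$, and $y_n\in\hat S(\overline{p}+t_nq_n,\overline{x}+t_n^mx_n,0)$. It suffices to find $y\in\hat S(\overline{p},\overline{x},0)$ for which $t_n^{-m}(y_n-y)$ has a bounded subsequence. Indeed, this sequence then has a cluster point $v$, and by definition $v$ and $-v$ belong to the first and second sets in (4.1), respectively.

Under (ii), take the given $y$. For large $n$,

$$\|y_n-y\|\le\lambda\|(t_nq_n,t_n^mx_n)\|^m=O(t_n^m).$$

Under (i), pass to a subsequence with $y_n\to y\in\hat S(\overline{p},\overline{x},0)$, and suppose $t_n^{-m}\|y_n-y\|\to+\infty$. Then $s_n:=\|y_n-y\|^{1/m}\to0^+$ and $\tau_n:=t_n/s_n\to0$. The unit vectors $e_n:=s_n^{-m}(y_n-y)$ satisfy

$$y+s_n^me_n\in\hat S(\overline{p}+s_n(\tau_nq_n),\ \overline{x}+s_n^m(\tau_n^mx_n),\ 0).$$

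They have a cluster point, which is a nonzero element of $D_{ps}^m\hat S((\overline{p},\overline{x},0),y)(0,0,0)$. This contradicts (i). ■

## References

ANH, N.L.H. and KHANH, P.Q. (2014) Calculus and applications of Studniarski's derivatives to sensitivity and implicit function theorems. *Control Cybern.*, **43** (1), 33-57.

AUBIN, J.-P. (1981) Contingent derivatives of set-valued maps and existence of solutions to nonlinear inclusions and differential inclusions. In: Nachbin, L. (ed.) *Advances in Mathematics, Supplementary Studies*, **7A**. Academic Press, 160-232.

DONTCHEV, A.L. and ROCKAFELLAR, R.T. (2001) Ample parameterization of variational inclusions. *SIAM J. Optim.*, **12** (1), 170-187.

GRAVES, L.M. (1950) Some mapping theorems. *Duke Math. J.*, **17**, 111-114.

KING, A.J. and ROCKAFELLAR, R.T. (1992) Sensitivity analysis for nonsmooth generalized equations. *Math. Program.*, **55**, 193-212.

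KLATTE, D. and KUMMER, B. (2002) *Nonsmooth Equations in Optimization: Regularity, Calculus, Methods and Applications*. Kluwer, Dordrecht.

KRUGER, A.Y., LÓPEZ, M.A., YANG, X. and ZHU, J. (2021) Isolated calmness and sharp minima via Hölder graphical derivatives. arXiv:2106.08149.

LEVY, A.B. (1996) Implicit multifunction theorems for the sensitivity analysis of variational conditions. *Math. Program.*, **74**, 333-350.

LI, S.J., SUN, X.K. and ZHU, S.K. (2012) Higher-order optimality conditions for strict minimality in set-valued optimization. *J. Nonlinear Convex Anal.*, **13** (2), 281-291.

PENOT, J.-P. (1983) Compact nets, filters, and relations. *J. Math. Anal. Appl.*, **93** (2), 400-417.

STUDNIARSKI, M. (1986) Necessary and sufficient conditions for isolated local minima of nonsmooth functions. *SIAM J. Control Optim.*, **24** (5), 1044-1049.
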